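# A One-Round Split-and-Conquer Approach for Many Subsets, Weak Signals and Large Sparse Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When data are stored in $K$ subsets and each subset may report only once, what must be reported for a sparse regression to be as accurate as if the true model were known? We study this question for canonical generalized linear models with $n$ observations, $p$ covariates and $s$ nonzero coefficients. Chen and Xie (2012) obtained the oracle property for $K=O(n^{1/5})$ and $K^2s^3=o(n)$, with every signal detectable in every subset. We construct a one-round estimator that has the oracle property for any $K$, for $s\log p$ as large as $n^{1-o(1)}$, and for signals as small as $n^{o(1)}\sqrt{\log p/n}$. We assume a regular variance function, a split that ignores the responses, and bounds on the entries and sparse eigenvalues of the entire design. Each subset reports some score vectors and a random fraction of its covariate rows, the fraction being governed by the accuracy of a local fit. For linear, logistic and Poisson regression with sub-Gaussian rows, polynomial $p$ and, in the last two models, bounded coefficient norm, $ps\,n^{o(1)}$ numbers per subset suffice. This holds even if the subset covariances are different and singular. For the linear model in this class, with equal subsets and $p\ge 2s$, we show that $o(Kps)$ bits in total cannot give even the oracle rate when $Ks\le n^{1-\epsilon}$.

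**Keywords:** Bias reduction, Communication lower bound, Generalized linear models, Oracle property, Penalized regression

## 1 Introduction

Let $y_1,\dots,y_n$ be independent responses with densities
$$
c(y_i)\exp\left[\{y_i\theta_i-b(\theta_i)\}/\phi\right],\qquad \theta_i=x_i'\beta^0, \tag{1}
$$
where $x_i\in\mathbb R^p$, $p\ge2$, and $\phi>0$ is fixed. Let $\mathcal A$ be the support of $\beta^0$, let $s=|\mathcal A|\ge1$, and put $H=\sum_i b''(\theta_i)x_{i,\mathcal A}x_{i,\mathcal A}'$. An estimator has the *oracle property* if it selects $\mathcal A$ with probability tending to one and its linear contrasts are asymptotically normal with the covariance given by $\phi H^{-1}$.

Chen and Xie (2012) fit a penalized regression in each of $K$ subsets, select variables by a vote, and average the fits with $p\times p$ Hessian weights. Their Theorem 2 gives the oracle property under three restrictions:

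- the number of subsets is $K=O(n^\delta)$ with $\delta\le1/5$;
- the model size is $s=o(n^{(1-2\delta)/3})$;
- every subset has a regular design, and the smallest signal is of larger order than $\sqrt{sK/n}$.

We remove the first restriction, relax the second to nearly linear $s$, and move the eigenvalue and signal requirements from the subsets to the entire sample. We keep the single round of communication, but change the reports and the rule that combines them.

Least squares shows the idea behind the reports. For any locally fitted values $\tilde y_i$, a subset contributes to the normal equations
$$
\sum_i x_i(x_i'\beta-y_i)=\sum_i x_i(\tilde y_i-y_i)+\sum_i x_i(x_i'\beta-\tilde y_i). \tag{2}
$$
The first sum on the right is one vector. At $\beta=\beta^0$, the terms of the second sum are small if the local fit predicts well, so a small sample of rows estimates it accurately. Good prediction does not require the subset to identify any variable.

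Solving the sampled equations is not enough when $s$ is large, because both the sampling and the curvature of the link create bias. Even with all data and a known support, maximum likelihood can fail to be root-$n$ consistent once $s^2\gg n$ (Portnoy, 1988; Lin et al., 2024). Our combining step is a recursion of convex penalized fits. It shrinks the sampling bias, the curvature bias and the selection error together.

Several results improve on Chen and Xie (2012). Zhou et al. (2020) prove efficiency of the weighted average of unpenalized fits for $K=o(\sqrt n/p)$. The closest work in the sparse setting averages debiased Lasso estimators (Lee et al., 2017; Battey et al., 2018). It needs only $O(p)$ numbers per subset and tolerates weak signals, but its guarantees require regular local designs and $Ks$ at most of order $\sqrt n$. Wang et al. (2017) and Jordan et al. (2019) admit more subsets by using further rounds.

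For undivided data, the normality theorem of Fan and Lv (2011) assumes $s=o(n^{1/3})$, and the jackknife reaches dimension nearly $n^{2/3}$ in unpenalized problems (Lin et al., 2024). Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) reach nearly linear dimension for smooth functionals of identically distributed data. Bonhomme et al. (2025) construct likelihood equations that are orthogonal to any order. These higher-order results do not treat variable selection from one-round reports.

To compare ranges, write $K=n^\delta$ and $s=n^\alpha$. Chen and Xie (2012) need $2\delta+3\alpha<1$ and $\delta\le1/5$, and debiased averaging needs $\delta+\alpha\le1/2$. For the sub-Gaussian designs of Section 3.3, we obtain the oracle property throughout $\delta+\alpha<1$ while transmitting a polynomially vanishing fraction of the data. The theorem remains true for larger $K$, but a subset with fewer than about $s$ observations then forwards all its rows.

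Several ingredients are borrowed. Sampling in (2) is the difference estimator of survey sampling (Särndal et al., 1992), also used in stochastic optimization (Johnson and Zhang, 2013). Estimating Taylor terms by products of independent fits follows Koltchinskii and Li (2023). Shifting a loss by an estimated gradient follows Wang et al. (2017) and Jordan et al. (2019). Lifting the penalty from large coordinates is multi-stage convex relaxation (Zhang, 2010; Fan et al., 2018).

Section 2 defines the estimator. Section 3 states its properties and a lower bound on the size of the reports. Section 4 discusses limitations. Conditions and proofs are in the Appendix.

## 2 Split-and-conquer with sampled rows

Write $\mu=b'$ and $\sigma=b''$. Let $J$ be a known closed interval containing all $\theta_i$, and let $\Pi$ be the projection onto $J$. Let $\mu^\circ$ agree with $\mu$ on $J$ and have derivative $\sigma(\Pi t)$ at every $t$. For a sequence $\omega=\omega_n\ge\exp\{(\log n)^{2/3}\}$, set
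$$
r=1+\Big\lceil\frac{\log n}{\log\omega}\Big\rceil,\qquad \eta=\omega^{-4},\qquad \lambda=\omega^3\sqrt{\frac{\log p}{n}},\qquad \tau=\omega^2\lambda .
$$
Take a tree whose root has level $r$, in which every node of level $t\ge1$ has $r+1$ children of level $t-1$. For large $n$ it has at most $(r+2)^r\le\omega$ nodes.

**The reports.** The subsets have arbitrary sizes $n_1,\dots,n_K$ and are formed without reference to the responses. Every observation independently receives one label. The label "training" has probability $\omega^{-2}$, as does each node other than the root. The root has the remaining probability, which is at least $1-1/\omega$.

Subset $k$ computes an estimate $\tilde\beta_k$ from its training observations and sets $\tilde y_i=\mu^\circ(x_i'\tilde\beta_k)$. For each observation it draws independent Bernoulli$(q_k)$ variables $I_{1i},I_{2i}$, where $q_k\in(0,1]$ is nonrandom. For a node with label probability $\pi$, and $i$ in subset $k$, define
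$$
w_{0i}=\frac{\mathbf 1\{i\text{ has this label}\}}{n\pi},\qquad w_{1i}=\frac{w_{0i}I_{1i}}{q_k},\qquad w_{2i}=\frac{w_{0i}I_{2i}}{q_k},
$$
and let $g=\sum_{i=1}^n w_{0i}x_i(\tilde y_i-y_i)$. The subset reports its share of $g$ for each node. It also reports $x_i,\tilde y_i,I_{1i},I_{2i}$ and the label whenever $I_{1i}+I_{2i}>0$.

**The combination.** Working from the leaves to the root, compute at each node
$$
\hat\beta\in\operatorname{argmin}_\beta\ \{\mathcal L(\beta)+\lambda\|\beta_{U^c}\|_1\}. \tag{3}
$$
Take the minimizer of least norm, or zero if none exists. At a leaf, $U=\emptyset$ and
$$
\nabla\mathcal L(\beta)=g+\sum_i w_{2i}x_i\{\mu^\circ(x_i'\beta)-\tilde y_i\}.
$$

At any other node, let $\hat\beta_0,\dots,\hat\beta_r$ be the fits of its children. With $[\cdot]_\eta$ denoting projection onto $[-\eta,\eta]$, put
$$
U=\{j:|\hat\beta_{0,j}|>\tau\},\quad \tilde\theta_i=\Pi(x_i'\hat\beta_0),\quad \tilde\sigma_i=\sigma(\tilde\theta_i),\quad d_{il}=[x_i'\hat\beta_l-\tilde\theta_i]_\eta .
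$$
Let $\mu_i^*$ be the continuous function with $\mu_i^*(\tilde\theta_i)=\mu(\tilde\theta_i)$ whose slope at $t$ is $\tilde\sigma_i$ if $|t-\tilde\theta_i|<\eta$, and $\sigma(\Pi t)$ if $|t-\tilde\theta_i|>\eta$. Define
$$
\hat\mu_i=\mu_i^*(x_i'\hat\beta_1)+\sum_{a=2}^r\frac{\mu^{(a)}(\tilde\theta_i)}{a!}\,d_{i1}\cdots d_{ia}, \tag{4}
$$
$$
\nabla\mathcal L(\beta)=g+\sum_i w_{2i}x_i(\hat\mu_i-\tilde y_i)+\sum_i w_{1i}x_i\{\mu_i^*(x_i'\beta)-\mu_i^*(x_i'\hat\beta_1)\}. \tag{5}
$$
Each $\mathcal L$ is convex and depends only on the reports. The link $\mu_i^*$ is linear near $\tilde\theta_i$, so the noise of the new fit creates no curvature bias there. Formula (4) restores the missing curvature from independent fits. The two samples in (5) keep the Hessian independent of the sampling error in the score.

The combined estimator $\hat\beta^{(c)}$ is the fit at the root, with coordinates of absolute value at most $\tau$ set to zero.

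## 3 Theoretical results

Conditions 1–4 in Appendix A concern a deterministic design. Condition 1 bounds the variance function and its derivatives. Condition 2 bounds the entries of the entire design and its sparse eigenvalues of order $\omega s$. Condition 3 is
$$
s\log p\le n\,\omega^{-20},\qquad \min_{j\in\mathcal A}|\beta_j^0|\ge2\omega^5\sqrt{\log p/n}. \tag{6}
$$
Condition 4 requires $q_k$, unless it equals one, to exceed $s\log p/n$ and the squared local prediction errors by the factor $\omega^{20}$. None of the conditions restricts $K$. For the smallest permitted $\omega$, every fixed power of $\omega$ is $n^{o(1)}$.

### 3.1 Model selection consistency

**Theorem 1** *Under Conditions 1–4, for any $K$ and any subset sizes, with probability tending to one,*
$$
\operatorname{sign}(\hat\beta^{(c)})=\operatorname{sign}(\beta^0)\quad\text{and}\quad\|\hat\beta^{(c)}-\beta^0\|_\infty\le\lambda .
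$$

The signal requirement in (6) involves $n$ rather than $n_k$. For polynomially many equal subsets, it admits coefficients far below the standard error available in any one subset.

### 3.2 Oracle property

**Theorem 2** *Under Conditions 1–4, the following hold for any $K$ and any subset sizes.*

*(i) $\|H^{1/2}(\hat\beta^{(c)}_{\mathcal A}-\beta^0_{\mathcal A})\|_2=O_p(\sqrt s)$. Thus $\|\hat\beta^{(c)}-\beta^0\|_2=O_p(\sqrt{s/n})$ if $\lambda_{\min}(H/n)$ is bounded away from zero.*

*(ii) If $D$ is a nonrandom matrix with $s$ columns and a fixed number of rows, and $DD'\to G$, then*
$$
DH^{1/2}(\hat\beta^{(c)}_{\mathcal A}-\beta^0_{\mathcal A})=DH^{-1/2}\sum_{i=1}^n x_{i,\mathcal A}\{y_i-\mu(\theta_i)\}+o_p(1)\xrightarrow{\ \mathrm D\ }N(0,\phi G).
$$

*(iii) At the root, $\hat H=n\sum_iw_{1i}\tilde\sigma_ix_{i,\mathcal A}x_{i,\mathcal A}'$ satisfies $\|H^{-1/2}\hat HH^{-1/2}-I\|\to0$ in probability, in operator norm.*

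The limit in (ii) is the one in Theorem 2 of Chen and Xie (2012). By (iii) and Theorem 1, the reports also yield valid confidence intervals when $\phi$ is known. Coefficients $\pm s^{-1/2}$ satisfy the second part of (6) whenever the first part holds, so the whole range of $s$ is compatible with $\|\beta^0\|_2=1$.

### 3.3 Computing issues

The size of the reports is determined by Condition 4, which asks the local fits only to predict well. Condition 5 describes random designs for which this is possible without local identifiability. The rows are independent and sub-Gaussian, $p$ is polynomial in $n$, and only the *average* of the subset covariances has sparse eigenvalues bounded below.

**Theorem 3** *Let $\omega=\exp\{(\log n)^{2/3}\}$ and assume Conditions 3 and 5. Take $q_k=\min(1,\omega^{23}s/n_k)$. Let $\tilde\beta_k$ minimize, over $s$-sparse vectors, the training loss whose gradient is the average of $x_i\{\mu^\circ(x_i'\beta)-y_i\}$. Then the conclusions of Theorems 1 and 2 hold, and each subset reports at most $\omega^{24}ps$ numbers in expectation.*

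*If every subset satisfies the lower eigenvalue bound in Condition 5, the same is true with a suitably tuned Lasso as $\tilde\beta_k$.*

The second case includes a random split of identically distributed observations. The whole procedure then consists of one Lasso per subset and at most $\omega$ convex programs on the sampled rows.

### 3.4 A lower bound on the reports

Reports of order $ps$ cannot be avoided in the class of Theorem 3.

**Theorem 4** *Let $\omega$ be as in Theorem 3. Consider the linear model with $N(0,1)$ errors and an even number $K$ of equal subsets, where $s\ge2$, $2s\le p\le n^{C_0}$, $C_0\ge4$ and $Ks\le n\omega^{-21}$. Suppose subset $k$ sends $B_k$ bits computed from its own data and shared randomness, and $\sum_kB_k=o(Kps)$. Then, for any estimator $\hat\beta$ based on these messages and any constant $L$,*
$$
\sup \mathrm P\big(\|\hat\beta-\beta^0\|_2^2>Ls/n\big)\to1,
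$$
*where the supremum is over Gaussian designs and coefficients satisfying Conditions 3 and 5.*

## 4 Discussions

The restrictions on $K$, $s$ and local signal strength in earlier one-round results are not forced by the single round. Under our conditions, enough information survives in about $s$ sampled rows per subset, and Theorem 4 shows that reports of about this size are needed in general.

The results have limits. They concern a new estimator, and our conditions are not nested with those of Chen and Xie (2012). The powers of $\omega$ were chosen to simplify the proofs and are unsuitable for practical tuning; we make no numerical claims. The reports disclose some covariate rows. Theorem 3 uses $s$ for tuning, and it uses best subset selection when local covariances are singular. Finally, Theorem 3 counts real numbers while Theorem 4 counts bits, and the latter uses heterogeneous subsets. It does not rule out shorter reports for identically distributed ones.

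## 5 Appendix

### 5.1 Appendix A

Let $\kappa=\kappa_n\ge\log n$ satisfy $\log\kappa=o(\log\omega)$.

**Condition 1** Every $\theta$ within distance $1/\kappa$ of $J$ is interior to the natural parameter space and satisfies $\sigma(\theta)\ge1/\kappa$ and $|\mu^{(a)}(\theta)|\le a!\,\kappa^a$ for all $a\ge1$.

**Condition 2** $\max_{i,j}|x_{ij}|\le\kappa$, and $\kappa^{-1}\le n^{-1}\sum_{i=1}^n(x_i'v)^2\le\kappa$ for all $\lceil\omega s\rceil$-sparse unit vectors $v$.

**Condition 3** The inequalities (6) hold.

**Condition 4** $q_k\ge\omega^{20}s\log p/n$ for all $k$. With probability tending to one, $\{\tilde y_i-\mu(\theta_i)\}^2\le\omega^{-20}q_k$ for every non-training observation $i$ of every subset $k$ with $q_k<1$.

**Condition 5** For a constant $C_0$, we have $p\le n^{C_0}$. The model is Gaussian linear, or it is logistic or Poisson with $\|\beta^0\|_2\le C_0$. The rows are independent. Those in subset $k$ have second moment matrix $\Lambda_k$ and satisfy $\|x_i'v\|_{\psi_2}^2\le C_0v'\Lambda_kv$ for all $v$. For all $\lceil\omega s\rceil$-sparse unit vectors,
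$$
\max_k v'\Lambda_kv\le C_0,\qquad \sum_k(n_k/n)\,v'\Lambda_kv\ge1/C_0 .
$$

### 5.2 Appendix B

We write $a\lesssim a'$ if $a\le\kappa^Ca'$ for all large $n$, where $C$ is absolute and does not depend on the node. This absorbs constants, $\log n$ and $r$. Every fixed power of $\kappa$ is eventually smaller than every fixed positive power of $\omega$.

Put $\mu_i=\mu(\theta_i)$, $\varepsilon_i=y_i-\mu_i$, $h=s\log p/n$ and $W=\omega^{-18}/(s\log p)$. In each weight system $w_0,w_1,w_2$ of a node, the weights are independent over $i$, have mean $1/n$, and lie in $[0,W]$. Define
$$
\|v\|_w^2=\sum_iw_i(x_i'v)^2,\qquad \|v\|_*=\|v\|_2+\|v\|_1/\sqrt{\omega s},
$$
and write $\|v\|_n$ when all weights equal $1/n$. By (1) and Condition 1,
$$
\log Ee^{t\varepsilon_i}=\frac{b(\theta_i+\phi t)-b(\theta_i)-\phi t\mu_i}{\phi}\le\frac{\phi\kappa t^2}{2},\qquad |t|\le\frac1{\phi\kappa}. \tag{7}
$$

We use Bernstein's inequality in the following form (Tropp, 2012). If $Y_i$ are independent centered symmetric $d\times d$ matrices with $\|Y_i\|\le B$ and $\|\sum EY_i^2\|\le V$, then $\|\sum Y_i\|\le\sqrt{2Vz}+Bz$ with probability at least $1-2de^{-z}$.

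**Lemma 1** *With probability tending to one, every weight system $w$ of every node satisfies*
$$
\|v\|_w\lesssim\|v\|_*,\qquad \|v\|_*\lesssim\|v\|_w+\|v\|_1/\sqrt{\omega s}\qquad\text{for all }v. \tag{8}
$$

**Proof.** Sort the coordinates of $v$ by decreasing magnitude and cut them into groups of size $\lceil\omega s\rceil$. The Euclidean norms of the groups after the first sum to at most $\|v\|_1/\sqrt{\omega s}$. Condition 2 and the triangle inequality therefore give (8) for $\|\cdot\|_n$.

To compare $\|\cdot\|_w$ with $\|\cdot\|_n$, we use Maurey's method at several scales, as in Rudelson and Vershynin (2008) and Haviv and Regev (2016). Assume $\|v\|_1=1$. Let $t$ range over $\kappa/2,\kappa/4,\dots,t_0$, where $t_0\in[1/n,2/n)$.

Average $L_t=\lceil32\kappa^2t^{-2}\log(4n)\rceil$ independent signed coordinate vectors with mean $v$. By Hoeffding's inequality, some realization $u$ has $\max_i|x_i'(u-v)|\le t/4$. Then
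$$
\{i:|x_i'v|>t\}\subset E:=\{i:|x_i'u|>3t/4\}\subset\{i:|x_i'v|>t/2\}.
$$
As $v$ varies, $E$ ranges over at most $(2p)^{L_t}$ fixed sets. Put $z_t=L_t\log(2p)+5\log n$, so that $t^2z_t\lesssim\log p$. With probability tending to one, Bernstein's inequality gives
$$
\Big|\sum_{i\in E}w_i-|E|/n\Big|\le|E|/(2n)+2Wz_t
$$
for all these sets, scales and weight systems.

For $|y|\le\kappa$ we have $y^2\le t_0^2+4\sum_tt^2\mathbf 1\{|y|>t\}$ and $\sum_tt^2\mathbf 1\{|y|>t/2\}\le6y^2$. Hence each of $\|v\|_w^2$ and $\|v\|_n^2$ is at most 48 times the other, plus a term $\lesssim W\log p=\omega^{-18}/s$. This proves (8). ∎

**Lemma 2** *Let $\lambda>0$, let $w$ satisfy (8), and let $\beta^*$ be supported on $\mathcal A$. Suppose that, for all $v$,*
$$
\mathcal L(\beta^*+v)-\mathcal L(\beta^*)\ge(\psi+u)'v+\|v\|_w^2/(2\kappa),\qquad |u'v|\le\Gamma\|v\|_* .
$$
*Suppose also that $\|\psi\|_\infty\le\lambda/2$ and $\max\{\|\psi_{\mathcal A}\|_2,\ \lambda|U\triangle\mathcal A|^{1/2}\}\le\Gamma\le\lambda\sqrt s$. Then (3) has a minimizer, and every minimizer satisfies $\|\hat\beta-\beta^*\|_*\lesssim\Gamma$.*

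**Proof.** Let $T=\mathcal A\cup U$, so $|T|\le2s$. Take any $v$ for which the objective at $\beta^*+v$ is no larger than at $\beta^*$. The penalty increases by at least $\lambda\|v_{T^c}\|_1-\Gamma\|v\|_2$. Also $|\psi'v|\le\frac32\Gamma\|v\|_2+\frac\lambda2\|v_{T^c}\|_1$. Therefore
$$
\|v\|_w^2/(2\kappa)+(\lambda/2)\|v_{T^c}\|_1\le4\Gamma\|v\|_* .
$$
It follows that $\|v\|_1\le10\sqrt s\,\|v\|_*$, and (8) then gives $\|v\|_*\lesssim\|v\|_w$. Substitution yields $\|v\|_*\lesssim\Gamma$. In particular the sublevel set is bounded, so a minimizer exists. ∎

The slopes of $\mu^\circ$ and $\mu_i^*$ lie in $[1/\kappa,\kappa]$. Our losses thus satisfy the first inequality of Lemma 2 with $\psi+u=\nabla\mathcal L(\beta^*)$, taking $w=w_2$ at leaves and $w=w_1$ elsewhere.

**The noise in a fit.** Let $\mathcal T$ be generated by the labels and the training responses. We work on the $\mathcal T$-measurable event that the prediction bound of Condition 4 holds and every $w_0$ satisfies (8). Its probability tends to one. Given $\mathcal T$, the responses and sampling variables belonging to different nodes are independent.

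At each node put
$$
Z_0=\sum_iw_{0i}x_i\varepsilon_i,\qquad Z=Z_0-\sum_i(w_{2i}-w_{0i})x_i(\mu_i-\tilde y_i),
$$
so that $g+\sum_iw_{2i}x_i(\mu_i-\tilde y_i)=-Z$. We recursively define a vector $\xi$ supported on $\mathcal A$ and a vector $\psi$. At a leaf, $\xi=0$ and $\psi=-Z$.

At another node, let $\xi_0,\dots,\xi_r$ belong to the children, and put $\delta_i=[\theta_i-\tilde\theta_i]_\eta$. For $1\le l\le r$ define
$$
\gamma_{il}=\sum_{a=\max(2,l)}^r\frac{\mu^{(a)}(\tilde\theta_i)}{a!}\,\delta_i^{a-l}\prod_{1\le l'<l}d_{il'},
$$
$$
M_l=\sum_i\big\{w_{2i}\gamma_{il}+\mathbf 1\{l=1\}(w_{2i}-w_{1i})\tilde\sigma_i\big\}x_ix_{i,\mathcal A}' .
$$
Then $|\gamma_{il}|\le2\kappa^2\eta$, and $M_l$ does not depend on children $l,\dots,r$.

Call $v$ *admissible* if it is supported on $\mathcal A\cup\{j\}$ for some $j$. Let $M_l^*=M_l$ if $\|M_l'v\|_2\le\omega^{-3}\|v\|_2$ for all admissible $v$, and $M_l^*=0$ otherwise. Set
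$$
\zeta=Z-\sum_{l=1}^rM_l^*\xi_{l,\mathcal A},\qquad Q=\sum_iw_{1i}\tilde\sigma_ix_ix_{i,\mathcal A}',
$$
and let $S$ consist of the rows of $Q$ in $\mathcal A$. If $w_1$ satisfies (8), put $\xi_{\mathcal A}=S^{-1}\zeta_{\mathcal A}$ and $\psi=Q\xi_{\mathcal A}-\zeta$. Otherwise put $\xi=\psi=0$. In both cases $\psi_{\mathcal A}=0$.

**Lemma 3** *At any node, let $Y$ be a coordinate of $\psi$, or $v'\xi$ for a nonrandom unit vector $v$. Then $E(e^{tY}\mid\mathcal T)\le\exp\{\omega^4t^2/(2n)\}$ for $|t|\le\sqrt{n\log p}$.*

**Proof.** We use induction on the level. Let $\mathcal F$ be generated by $\mathcal T$, the node's weights $w_1$, and all variables in the subtree of child 0. At a leaf take $\mathcal F=\mathcal T$ and $\zeta=Z$. Let $v$ be admissible and $\mathcal F$-measurable, with $\|v\|_2\le\omega\sqrt{n\log p}$. We claim that
$$
\log E(e^{v'\zeta}\mid\mathcal F)\lesssim\frac{\omega^2\|v\|_2^2}{n},\qquad \log E(e^{v'(\zeta-Z_0)}\mid\mathcal F)\lesssim\frac{\|v\|_2^2}{\omega^2n}. \tag{9}
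$$

First integrate over children $r,r-1,\dots,1$ in this order, holding all other variables fixed. The coefficient of $\xi_l$ is then fixed and has norm at most $\omega^{-3}\|v\|_2$. By induction, these integrations contribute at most $r\omega^{-2}\|v\|_2^2/(2n)$ to the exponent.

Next put $t_i=w_{0i}x_i'v$. We have $|t_i|\lesssim\omega^3\sqrt h\le\omega^{-7}$, and (8) gives $\sum t_i^2\lesssim\omega^2\|v\|_2^2/n$. By (7), the responses contribute $\lesssim\sum t_i^2$.

Finally, consider $(w_{2i}-w_{0i})(x_i'v)(\mu_i-\tilde y_i)$, which vanishes if $q_k=1$. Otherwise it is centered, and by Condition 4 its absolute value is at most $|t_i|\omega^{-20}h^{-1/2}\le1$ and its variance is at most $\omega^{-20}t_i^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, these terms contribute at most $\omega^{-20}\sum t_i^2$. This proves (9).

When $w_1$ satisfies (8), $\|S^{-1}\|\lesssim1$ and each row of $Q$ has norm $\lesssim1$. So at every node $Y=c'\zeta$ for an admissible $\mathcal F$-measurable $c$ with $\|c\|_2\lesssim1$. Apply (9) to $v=tc$. The spare factor $\omega^2$ absorbs the powers of $\kappa$, so constants do not accumulate over levels. ∎

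**Lemma 4** *With probability tending to one, at every node of every level $t$,*
$$
\|\xi\|_\infty\le\lambda/2,\qquad \max_i|x_i'\xi|\le\omega^{-6},\qquad \|\hat\beta-\beta^0-\xi\|_*\le R_t:=\omega^{1-t}\lambda\sqrt s .
$$

**Proof.** Note that $\lambda\sqrt s\le\omega^{-7}$ and $n^{-3/2}\le R_r\le n^{-1}$.

*Step 1: a good event.* Lemma 3 gives $\mathrm P(|Y|>\lambda/2\mid\mathcal T)\le2\exp(-\omega^2\log p/8)$. Since $\|x_{i,\mathcal A}\|_2\le\kappa\sqrt s$, a union bound proves the first two assertions, together with $\|\psi\|_\infty\le\lambda/2$ at all nodes.

At a node that is not a leaf, define
$$
f_i=\mu_i^*(x_i'\hat\beta_1)-\mu_i^*(\theta_i)-\tilde\sigma_ix_i'\xi_1 .
$$
Given $\mathcal T$ and the children, the differences $w_{2i}-w_{1i}$ are independent, centered and bounded by $W$, with variances at most $2Ww_{0i}$. Apply Bernstein's inequality with $z=\kappa^2\log p$. With probability tending to one, at all such nodes,
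$$
\max_j\Big\|\sum_i(w_{2i}-w_{1i})\tilde\sigma_ix_{i,\mathcal A\cup\{j\}}x_{i,\mathcal A\cup\{j\}}'\Big\|\lesssim\sqrt{Ws\log p}=\omega^{-9}, \tag{10}
$$
$$
\Big\|\sum_i(w_{2i}-w_{1i})f_ix_i\Big\|_\infty\lesssim\Big(W\log p\sum_iw_{0i}f_i^2\Big)^{1/2}+W\log p\,\max_i|f_i| . \tag{11}
$$
Intersect these events with that of Lemma 1. By (8) and (10), $\|M_l'v\|_2\lesssim\omega^{-4}\|v\|_2$ for admissible $v$, so $M_l^*=M_l$. The rest of the proof is a deterministic induction.

At a leaf, $\nabla\mathcal L(\beta^0)=\psi$. Lemma 2 with $u=0$ and $\Gamma=\lambda\sqrt s$ gives the assertion. Now take a node of level $t\ge1$, and suppose that $\Delta_l=\hat\beta_l-\beta^0-\xi_l$ satisfies $\|\Delta_l\|_*\le R_{t-1}$ for $0\le l\le r$.

*Step 2: the gradient at $\beta^0+\xi$.* Since $\theta_i,\tilde\theta_i\in J$, the definition of $\mu_i^*$ gives
$$
\mu_i=\mu_i^*(\theta_i)+\mu(\tilde\theta_i+\delta_i)-\mu(\tilde\theta_i)-\tilde\sigma_i\delta_i .
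$$
Expand $\mu(\tilde\theta_i+\delta_i)$ to order $r$, subtract from (4), and telescope each difference $d_{i1}\cdots d_{ia}-\delta_i^a$. The result is
$$
\hat\mu_i-\mu_i=\tilde\sigma_ix_i'\xi_1+f_i+\sum_{l=1}^r\gamma_{il}x_i'\xi_l+e_{2i},\qquad e_{2i}=\sum_{l=1}^r\gamma_{il}(d_{il}-\delta_i-x_i'\xi_l)+\rho_i,
$$
where $|\rho_i|\le(\kappa\eta)^{r+1}\le(n\omega)^{-3}$. Put $e_{1i}=\mu_i^*(\theta_i+x_i'\xi)-\mu_i^*(\theta_i)-\tilde\sigma_ix_i'\xi$. Substitution in (5) gives $\nabla\mathcal L(\beta^0+\xi)=\psi+u$, where
$$
u=\sum_i(w_{2i}-w_{1i})f_ix_i+\sum_iw_{1i}e_{1i}x_i+\sum_iw_{2i}e_{2i}x_i . \tag{12}
$$

*Step 3: the remainders.* If $|x_i'\Delta_0|\le\eta/4$, then $|\theta_i-\tilde\theta_i|\le\eta/2$. Both $\theta_i$ and $\theta_i+x_i'\xi$ then lie where $\mu_i^*$ is linear, so $e_{1i}=0$. Otherwise $|e_{1i}|\le\kappa\omega^{-6}\le4\kappa\omega^{-2}|x_i'\Delta_0|$. The same argument applies with $\xi_1$ in place of $\xi$. Hence
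$$
|e_{1i}|\lesssim\omega^{-2}|x_i'\Delta_0|,\qquad |f_i|\lesssim|x_i'\Delta_0|+|x_i'\Delta_1| .
$$
If $|x_i'\Delta_0|$ and $|x_i'\Delta_l|$ are both at most $\eta/4$, neither $d_{il}$ nor $\delta_i$ is clipped, and $d_{il}-\delta_i-x_i'\xi_l=x_i'\Delta_l$. Otherwise this difference has absolute value at most $3\eta\le12(|x_i'\Delta_0|+|x_i'\Delta_l|)$. Thus
$$
|e_{2i}|\lesssim\omega^{-4}\sum_{l=0}^r|x_i'\Delta_l|+(n\omega)^{-3}.
$$

We have $\sum_iw_{0i}f_i^2\lesssim R_{t-1}^2$ and $\max_i|f_i|\lesssim\sqrt{\omega s}\,R_{t-1}$. By (11), the first sum in (12) has maximum norm $\lesssim\omega^{-8}R_{t-1}/\sqrt{\omega s}$. For the other two sums use Cauchy–Schwarz, (8) and $\sum_iw_{2i}\le n$. Together these give
$$
|u'v|\lesssim\omega^{-2}R_{t-1}\|v\|_*\qquad\text{for all }v .
$$

*Step 4: selection.* By (6) and $\|\xi_0\|_\infty\le\lambda/2$, every $j\in U\triangle\mathcal A$ has $|\Delta_{0,j}|\ge\tau/2$. So $\lambda|U\triangle\mathcal A|^{1/2}\le2\omega^{-2}R_{t-1}$.

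Lemma 2 now applies with some $\Gamma\lesssim\omega^{-2}R_{t-1}$, which is at most $\lambda\sqrt s$ for large $n$. It gives $\|\hat\beta-\beta^0-\xi\|_*\lesssim\omega^{-2}R_{t-1}$. For large $n$ this is at most $R_t$. ∎

**Proof of Theorem 1** At the root, Lemma 4 gives $\|\hat\beta-\beta^0\|_\infty\le\lambda/2+1/n\le\lambda<\tau$. Every nonzero coefficient has size at least $2\tau$. Thresholding therefore keeps exactly the coordinates in $\mathcal A$, with the correct signs. ∎

**Proof of Theorem 2** All quantities refer to the root. The eigenvalues of $H/n$ lie in $[\kappa^{-2},\kappa^2]$. On the event of Lemma 4,
$$
\max_i|\tilde\theta_i-\theta_i|\le\omega^{-6}+\kappa\sqrt{\omega s}\,R_{r-1}\le\eta,
$$
so $\max_i|\tilde\sigma_i-\sigma(\theta_i)|\lesssim\omega^{-4}$. With probability tending to one, Bernstein's inequality gives
$$
\Big\|\sum_i(w_{1i}-1/n)\sigma(\theta_i)x_{i,\mathcal A}x_{i,\mathcal A}'\Big\|\lesssim\omega^{-9}.
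$$
By (8), the $\mathcal F$-measurable event $\|S-H/n\|\le\omega^{-3}$ thus has probability tending to one. Since $\hat H=nS$, this proves (iii). Let $\mathcal E$ be the intersection of this event with the good event of Lemma 4.

For a unit vector $v\in\mathbb R^s$, put $c=S^{-1}H^{1/2}v$, $c_0=nH^{-1/2}v$ and $\ell_i=v'H^{-1/2}x_{i,\mathcal A}$. Then $\sum_i\ell_i^2\sigma(\theta_i)=1$. On $\mathcal E$, up to an error $\lesssim n^{-1/2}$,
$$
v'H^{1/2}(\hat\beta^{(c)}_{\mathcal A}-\beta^0_{\mathcal A})-\sum_i\ell_i\varepsilon_i=(c-c_0)'\zeta_{\mathcal A}+c_0'(\zeta-Z_0)_{\mathcal A}+\sum_i(nw_{0i}-1)\ell_i\varepsilon_i .
$$
Here $\|c_0\|_2\lesssim\sqrt n$, and $\|c-c_0\|_2\lesssim\omega^{-3}\sqrt n$ whenever $\|S-H/n\|\le\omega^{-3}$. By (9), the first two terms then have conditional second moments $\lesssim\omega^{-2}$. The labels are independent of the responses, so the third has second moment $\phi(1/\pi-1)\lesssim1/\omega$.

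The left side, multiplied by $\mathbf 1_{\mathcal E}$, therefore has second moment $o(1)$ uniformly in $v$. This proves the expansion in (ii). Summing over an orthonormal basis proves (i).

Finally, $\max_i|\ell_i|\lesssim\omega^{-10}$. By (7), for fixed $t$,
$$
\log E\exp\Big(t\sum_i\ell_i\varepsilon_i\Big)=\frac{\phi t^2}{2}\sum_i\ell_i^2\sigma(\bar\theta_i),\qquad|\bar\theta_i-\theta_i|\le\phi|t\ell_i| .
$$
Condition 1 gives $\sigma(\bar\theta_i)/\sigma(\theta_i)\to1$ uniformly, so the limit is $\phi t^2/2$. The Cramér–Wold device completes (ii). ∎

**Proof of Theorem 3** Take $\kappa=\exp\{(\log n)^{3/5}\}$. Take $J=\mathbb R$ in the linear model, and otherwise $J=[-C\sqrt{\log n},C\sqrt{\log n}]$ with $C$ large in terms of $C_0$. With probability tending to one, all $\theta_i\in J$ and all $|x_{ij}|\le\kappa$. Condition 1 is immediate for linear and Poisson regression. For logistic regression, use $\sigma(\theta)\ge e^{-|\theta|}/4$ and Cauchy's estimate on the strip $|\operatorname{Im}z|\le1$.

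We use the following consequence of the sub-exponential Bernstein inequality and a net argument (Vershynin, 2018, Sections 2.8 and 4.6). For $N$ independent vectors in $\mathbb R^d$ with bounded sub-Gaussian norm, the sample second moment matrix is within any fixed distance of its mean, except with probability $2\cdot9^de^{-cN}$. A union bound over supports, using (6), gives Condition 2.

It remains to check Condition 4. Its first part holds because $\log p\le\omega^3$. If $q_k<1$, then $n_k>\omega^{23}s$. With probability tending to one, all such subsets have training size $N\ge n_k/(2\omega^2)\ge\omega^{20}s$.

By (7), $\max_i|\varepsilon_i|\le\kappa^3$ with probability tending to one, and truncation at this level changes each mean by less than $1/n$. We may therefore apply Hoeffding's inequality to the truncated errors. Each further bound below fails with probability $o(1/n)$, so it holds for all subsets together.

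Let $X_T$ and $\varepsilon_T$ be the training design and errors of subset $k$, and let $\Delta=\tilde\beta_k-\beta^0$. Optimality gives $\|X_T\Delta\|_2^2\le2\kappa\,\varepsilon_T'X_T\Delta$. Hence $\|X_T\Delta\|_2$ is at most $2\kappa$ times the largest norm of a projection of $\varepsilon_T$ onto a span of at most $2s$ columns. There are at most $p^{2s}$ maximal such spans, and their unit spheres have $1/2$-nets of size $5^{2s}$. Hoeffding's inequality gives $\|X_T\Delta\|_2^2\lesssim s$.

On each support of size at most $2s$, whiten the rows on the range of their second moment matrix. The covariance bound above then gives $N\Delta'\Lambda_k\Delta\le2\|X_T\Delta\|_2^2$. So $\Delta'\Lambda_k\Delta\lesssim s/N$.

In the Lasso case, the covariance bound gives (8) for equal weights on the training rows. Use the penalty level $\kappa^5/\sqrt N$. By Hoeffding's inequality it exceeds twice the maximum norm of the gradient at $\beta^0$. Lemma 2 gives $\|\Delta\|_*\lesssim\sqrt{s/N}$, and the grouping argument of Lemma 1 again yields $\Delta'\Lambda_k\Delta\lesssim s/N$.

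In both cases the non-training rows are independent of $\Delta$. Their sub-Gaussian tails give
$$
\max_i(\tilde y_i-\mu_i)^2\lesssim\Delta'\Lambda_k\Delta\lesssim\omega^2s/n_k=\omega^{-21}q_k,
$$
which proves Condition 4. By Markov's inequality it also holds conditionally on the design, for designs in a set of probability tending to one. Theorems 1 and 2 apply to those designs. Each subset reports at most $\omega$ score vectors and, in expectation, at most $2\omega^{23}s$ rows. ∎

**Proof of Theorem 4** As in other communication lower bounds (e.g., Braverman et al., 2016), we use a strong data processing inequality. Suppose $(X,Y)$ consists of independent Gaussian pairs with correlation $\varrho$, and $X\to Y\to F$ is a Markov chain. Then the mutual informations satisfy $I(X;F)\le\varrho^2I(Y;F)$ (Erkip and Cover, 1998; for tensorization, Anantharam et al., 2013).

*Step 1: a prior.* Put $m=n/K$, $d=s-1$ and $p_1=p-d\ge p/2$. Fix a constant $a>4eL$. Let $\beta^0=(\vartheta,e_j)$, where $j$ is uniform on $\{1,\dots,p_1\}$ and $\vartheta\sim N(0,\varsigma^2I_d)$. The value $\varsigma\ge n^2$ is chosen below.

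For $k\le K/2$, let $\Theta_k$ be a $d\times p_1$ matrix of independent $N(0,a/(4m))$ entries. The rows of subset $k$ are $(u,\Theta_k'u)$ with $u\sim N(0,I_d)$. In the other subsets the rows are $(0,v)$ with $v\sim N(0,I_{p_1})$.

A standard Gaussian $d_1\times d_2$ matrix has norm at most $\sqrt{d_1}+\sqrt{d_2}+t$, except with probability $e^{-t^2/2}$. Since $m\ge\omega^{21}s$, with probability tending to one $\|\Theta_kv\|_2\le\|v\|_2/2$ for all $k$ and all $\lceil\omega s\rceil$-sparse $v$. The sparse eigenvalues are then at most 2 in each subset and at least $1/4$ for the average covariance. Also $\min_i|\vartheta_i|\ge1$ with probability tending to one. So the prior concentrates on instances satisfying Conditions 3 and 5.

*Step 2: a reduction.* For $k\le K/2$, let $V_k$ be the $m\times d$ matrix of the vectors $u$, and let $\Theta_{kj}$ be column $j$ of $\Theta_k$. With probability tending to one, all $\|V_k\|^2\le4m$. The responses can then be generated as
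$$
V_kT_k+\{I-V_kV_k'/(4m)\}^{1/2}z_k,\qquad T_k=\vartheta+\Theta_{kj}+N(0,I_d/(4m)),
$$
with independent standard normal $z_k$.

Condition on all $V_k$ and $z_k$, on the shared randomness, and on the rows and errors of the other subsets. For $k\le K/2$, message $F_k$ is now a function of $(\Theta_k,T_k)$. The estimator is a function of $j$ and $F=(F_1,\dots,F_{K/2})$.

*Step 3: the information in the messages.* Let $\mathcal W=(j,T_1,\dots,T_{K/2})$. Given $\mathcal W$, the vector $\vartheta$ is Gaussian with covariance $\nu I_d$, where $\nu^{-1}=\varsigma^{-2}+2n/(a+1)$. For large $\varsigma$ we have $a/(2n)\le\nu\le(a+1)/(2n)$.

Given $(\mathcal W,\vartheta)$, the matrices $\Theta_k$ are independent, and
$$
\Theta_{kj}\sim N\Big(\frac{a}{a+1}(T_k-\vartheta),\ \frac{a}{4m(a+1)}I_d\Big).
$$
So, given $\mathcal W$, the squared correlation between matching coordinates of $\vartheta$ and $\Theta_{kj}$ is at most $2a/K$. Also, given $(\Theta_{kj},j,T_k)$, the message $F_k$ is independent of $\vartheta$ and the other $T$'s. These facts give
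$$
I(\vartheta;F\mid\mathcal W)\le\sum_kI(\vartheta;F_k\mid\mathcal W)\le\frac{2a}K\sum_kI(\Theta_{kj};F_k\mid\mathcal W)\le\frac{2a}K\sum_kI(\Theta_{kj};F_k\mid j,T_k).
$$

If $T_k$ were independent of $(j,\Theta_k)$, independence of the $p_1$ columns would bound the last summand by $B_k/p_1$. As $\varsigma\to\infty$, the total variation distance from such a law tends to zero. Conditional entropies of a variable with at most $2^{B_k}$ values are uniformly continuous in total variation. We can therefore choose $\varsigma$, depending only on $n$, $a$ and the $B_k$, so that each summand is at most $B_k/p_1+1/n$. Hence $I(\vartheta;F\mid\mathcal W)=o(s)$.

*Step 4: conclusion.* Since $s\le2d$, any ball of squared radius $Ls/n$ has conditional probability, given $\mathcal W$, at most
$$
\mathrm P(\chi_d^2\le4Ld/a)\le(4eL/a)^{d/2}.
$$
Fano's inequality gives
$$
\mathrm P\big(\|\hat\beta-\beta^0\|_2^2\le Ls/n\big)\le\frac{o(s)+\log2}{(d/2)\log\{a/(4eL)\}}+o(1)
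$$
under the prior. The upper limit of the right side is at most $2\log2/\log\{a/(4eL)\}$. Since $a$ is arbitrary, the theorem follows. ∎
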